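# Random Scaling Beyond the Exponential: Exact Rates for Momentum in Non-smooth Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent with momentum (SGDM) is optimal for non-smooth non-convex losses if each update is multiplied by an exponential random variable. That perturbation is as large as the update itself, and its analysis uses an identity that no other distribution satisfies. We show that far less randomness is enough, and we determine how much. For every scaling law supported on a compact subset of $(0,\infty)$, we find the worst-case convergence rate of tuned SGDM up to constants. It converges if and only if the law has a density, and it attains the optimal rate if and only if that density has bounded variation. For uniform scaling on $[1-w,1+w]$, the cost of finding a $(\delta,\epsilon)$-Goldstein stationary point is $\Theta(w^{-4}\delta^{-1}\epsilon^{-3})$. The perturbation may therefore vanish as the number of steps $N$ grows, with a sharp threshold at $w=N^{-1/4}$. The upper bounds follow from a new online-to-non-convex conversion based on renewal theory. The lower bounds hold with exact gradients, for every constant learning rate and momentum.

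## 1 Introduction

Neural network losses are in general neither convex nor smooth. The standard target for such objectives is a $(\delta,\epsilon)$-Goldstein stationary point (Goldstein, 1977; Zhang et al., 2020). The online-to-non-convex conversion of Cutkosky et al. (2023) finds one with $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients, which is optimal. Kornowski (2026a) proved the same lower bound for zero-respecting algorithms with exact gradients.

Zhang and Cutkosky (2024) connected this theory to SGDM. They observed that if $s\sim\mathrm{Exp}(1)$, then
$$\mathbb E[F(\mathbf x+s\Delta)-F(\mathbf x)]=\mathbb E\langle\nabla F(\mathbf x+s\Delta),\Delta\rangle. \tag{1}$$
From this they deduced that SGDM with exponentially scaled updates is optimal for a relaxed form of Goldstein stationarity. Exponential scaling has since been used to analyze Adam as well (Ahn and Cutkosky, 2024; Liu, 2026).

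An exponential factor is a substantial change, since its standard deviation equals its mean. Liu (2026) lists it as a limitation that the existing technique appears unable to avoid. Ji and Yuan (2026) remove the randomness for weakly convex objectives. For general Lipschitz objectives it cannot be removed, because deterministic algorithms have no dimension-free rate (Jordan et al., 2023; Kornowski, 2026b).

The theory thus covers two scaling laws: the exponential succeeds and the constant fails. To our knowledge, no dimension-free guarantee for SGDM on this class was known for any other law. Would perturbing the learning rate by one percent suffice? How close to ordinary SGDM can a provably convergent method be?

### 1.1 Our Contribution

We answer both questions in terms of a single function. For a scaling variable $s$, let $\omega(h)$ be the largest total variation distance between $s$ and a translate of $s$ by at most $h$.

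- **A conversion for general scalings.** Summed along a trajectory, (1) continues to hold for a large class of laws, up to the *switching cost* $\sum_n\|\Delta_n-\Delta_{n-1}\|$. This applies to any update rule (Theorem 3.3). Momentum makes the switching cost small.
- **The exact rate for every bounded law.** The best accuracy that SGDM can guarantee in $N$ steps is of order
$$\inf_{h>0}\big\{\omega(h)+(Nh)^{-1/2}\big\}$$
(Theorem 6.1). This characterizes both the laws that give convergence and the laws that give the optimal rate.
- **The exact price of a small perturbation.** Uniform scaling on $[1-w,1+w]$ has the optimal dependence on $\delta$ and $\epsilon$, at the cost of a factor $\Theta(w^{-4})$. If $w$ depends on $N$, tuned SGDM converges if and only if $Nw^4\to\infty$ (Theorem 6.2).

## 2 Preliminaries

**Notations.** Vectors carry the Euclidean norm. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ when both directions hold. Functions on $[0,\infty)$ are extended by zero, densities are identified with measures, and $dp$ denotes the distributional derivative of $p$.

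**Stochastic Optimization.** Fix $G,F^*,\delta>0$ with $F^*\ge G\delta$. A *problem*, in any dimension, consists of a differentiable $F$, a point $\mathbf x_0$ with $F(\mathbf x_0)-\inf F\le F^*$, and a gradient oracle. Conditionally on the past and the query $\mathbf x_n$, the answer $\mathbf g_n$ has mean $\nabla F(\mathbf x_n)$ and second moment at most $G^2$. In particular, $F$ is $G$-Lipschitz.

### 2.1 Non-smooth Optimization

A point $\mathbf x$ is *$(\delta,\epsilon)$-Goldstein stationary* if the convex hull of $\{\nabla F(\mathbf y):\|\mathbf y-\mathbf x\|\le\delta\}$ is within distance $\epsilon$ of zero. Our upper bounds also cover the criterion of Zhang and Cutkosky (2024),
$$\|\nabla F(\mathbf x)\|_\lambda=\inf_{\mathbb E\mathbf y=\mathbf x}\Big\{\|\mathbb E\nabla F(\mathbf y)\|+\lambda\,\mathbb E\|\mathbf y-\mathbf x\|^2\Big\}.$$

### 2.2 Randomly Scaled SGDM

Let $\mu$ be a law on $(0,\infty)$ with mean one, and let $s_n\sim\mu$ be i.i.d. Given $\gamma>0$, $\beta\in[0,1)$ and $\alpha=1-\beta$, SGDM starts from $\mathbf m_0=0$ and sets
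$$\mathbf m_{n+1}=\beta\mathbf m_n+\alpha\mathbf g_n,\qquad \mathbf x_{n+1}=\mathbf x_n-s_{n+1}\gamma\,\mathbf m_{n+1}. \tag{2}$$
Let $R$ be independent and uniform on $\{0,\dots,N-1\}$. Define $\epsilon_N(\mu)$ as the infimum of those $\epsilon$ for which some pair $(\gamma,\beta)$ makes $\mathbf x_R$ a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $1/2$ on every problem.

Write the Lebesgue decomposition of $\mu$ as $p+\mu_{\rm s}$, where $p$ is a density and the singular part $\mu_{\rm s}$ has mass $\rho$. Put
$$S(t)=\mathbb P(s>t),\qquad \omega(h)=\sup_{0\le t\le h}d_{\rm TV}(s,s+t).$$
We call $\mu$ *bounded* if it is supported in some $[a,b]\subset(0,\infty)$. For $0<w\le1/2$, let $\mu_w=\mathrm{Unif}[1-w,1+w]$. The following facts are classical.

**Lemma 2.1.** *Let $\mu$ be bounded. Then $\omega(h)\ge\rho$ for all $h>0$, and $\omega(h)\ge h/(2b)$ for $h\le1$. If $\rho=0$, then $\omega(h)\to0$ as $h\to0$. Finally, $\liminf_{h\to0}\omega(h)/h<\infty$ if and only if $\mu$ has a density of bounded variation, and in that case $\omega(h)=O(h)$.*

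### 2.3 Paper Organization

Section 3 develops the conversion, and Section 4 applies it to SGDM. Section 5 gives the lower bounds. Section 6 combines them into exact rates. All proofs are in the appendices.

## 3 Online-to-non-convex Conversion with General Scaling

**Renewal Along a Line.** Suppose for a moment that $\rho=0$ and that the update direction $\Delta$ never changes. The iterates then form a renewal process on a line, and its intensity tends to the constant $1$. The sampled directional derivatives therefore add up to the change in $F$, apart from a transient. The next lemma constructs this transient.

**Lemma 3.1.** *If $\mathbb Es^3<\infty$ and $\rho<1$, there is $q\in L^1(0,\infty)$ such that*
$$q-\mu*q=p-(1-\rho)S.$$

**Changing Direction.** Each change of direction starts a new transient. It nearly cancels the previous one if the change is small and $q$ is regular. To measure this regularity, call a pair $(A,B)$ *admissible* if some $\tilde q\in L^1(0,\infty)$, locally of bounded variation, satisfies
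$$\rho+2\|q-\tilde q\|_1\le A,\qquad 2\int t\,|d\tilde q|(t)\le B.$$

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1:*

1. *Every $A>\rho$ belongs to an admissible pair with $B<\infty$.*
2. *If $\rho=0$ and $\int(1+t)|dp|<\infty$, then $(0,B)$ is admissible for some $B<\infty$.*
3. *If $\mu$ is bounded, then $(C_\mu\omega(h),\,C_\mu\omega(h)/h)$ is admissible for all $0<h\le1$.*
4. *For $\mu_w$, the pair $(0,Cw^{-4})$ is admissible, where $C$ is an absolute constant.*

### 3.1 Convergence Analysis

**Theorem 3.3.** *Let $(A,B)$ be admissible. Let $\mathbf x_n=\mathbf x_{n-1}+s_n\Delta_n$, where $\Delta_n$ is any integrable update chosen before $s_n$ is drawn, and put $\Delta_0=0$. Then*
$$\left|\mathbb E\Big[\sum_{n=1}^N\langle\mathbf g_n,\Delta_n\rangle-(1-\rho)\big(F(\mathbf x_N)-F(\mathbf x_0)\big)\Big]\right|\le G\sum_{n=1}^N\mathbb E\big[A\|\Delta_n\|+B\|\Delta_n-\Delta_{n-1}\|\big].$$

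For the exponential law $q=0$, so we may take $A=B=0$ and recover (1). For every law in part 2 of Lemma 3.2, the theorem reduces non-convex optimization to online linear optimization with switching costs.

## 4 Convergence of SGDM

For SGDM, the expected switching cost is $O(\alpha\gamma G)$ per step. Its contribution to Theorem 3.3 has the same order as the usual second-order term in the regret of online gradient descent. This is why the rate survives.

**Theorem 4.1.** *Let $(A,B)$ be admissible, and let $0<\epsilon\le G$ satisfy $\epsilon\ge50AG$. Choose*
$$\alpha=\frac{\epsilon^2}{10^4(B+1)G^2},\qquad\gamma=\frac{\alpha\delta}{\epsilon},\qquad N\ge\frac{2500F^*}{\alpha\delta\epsilon}.$$
*Then $\mathbf x_R$ is $(\delta,\epsilon)$-Goldstein stationary with probability at least $1/2$. Moreover, the averages $\bar{\mathbf x}_n=\frac{\alpha}{1-\beta^{n+1}}\sum_{t=0}^n\beta^{n-t}\mathbf x_t$ satisfy $\mathbb E\|\nabla F(\bar{\mathbf x}_R)\|_\lambda\le\epsilon$ for $\lambda=\epsilon/(\delta^2\mathbb Es^2)$.*

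When $A=0$, the required numbers of steps are
$$O_\mu(F^*G^2\delta^{-1}\epsilon^{-3})\qquad\text{and}\qquad O_\mu(F^*G^2\lambda^{1/2}\epsilon^{-7/2}).$$
Both rates are optimal. The second is the rate that Zhang and Cutkosky (2024) proved for the exponential law.

## 5 Lower Bounds for Randomly Scaled SGDM

Let $T_\epsilon=\min\{F^*/(\delta\epsilon),\,G^2/\epsilon^2\}$. For small $\epsilon$, the first term is the minimum.

**Theorem 5.1.** *Let $\mu$ be supported in $[a,b]\subset(0,\infty)$, and let $c>0$ be a sufficiently small constant depending only on $a,b$. Assume one of the following.*

*(a) For some $h>0$, we have $\epsilon\le cG\omega(h)$ and $N\le c\,T_\epsilon\, G/(\epsilon h)$.*

*(b) We have $\mu=\mu_w$, $\epsilon\le cG$ and $N\le c\,T_\epsilon\, G^2/(w^4\epsilon^2)$. Here $[a,b]=[1/2,3/2]$, so $c$ is absolute.*

*Then for every $\gamma>0$ and $\beta\in[0,1)$, there is a problem with a $C^\infty$ objective and exact gradients on which*
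$$\mathbb P\big(\mathbf x_n\text{ is }(\delta,\epsilon)\text{-Goldstein stationary}\big)\le1/10\qquad\text{for every }n<N.$$

If SGDM responds slowly to gradients, the chain function of Carmon et al. (2020) delays it. If it responds quickly, we make one coordinate travel a long distance without a corresponding decrease in $F$. The motion of that coordinate keeps exposing new directions in which the gradient is large.

The difficulty is that the objective must be fixed before the scalings are drawn. A resisting oracle, as used against deterministic methods, is therefore unavailable. Instead, our objective makes SGDM write its own random history into auxiliary coordinates. It then reads that history and places favorable slopes where the next iterates are likely to land.

Part (a) exploits the irregularity of $\mu$ in a single step. Part (b) exploits the fact that narrow scaling leaves the iterates near an arithmetic progression for $K\asymp w^{-2}$ steps. Under momentum, a constant force moves an auxiliary coordinate by an amount proportional to $K^2$ during this time, which produces the factor $w^{-4}$.

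## 6 Exact Rates

Put $\tau=F^*/(G\delta N)$.

**Theorem 6.1.** *For every bounded law $\mu$ and all sufficiently large $N$,*
$$\epsilon_N(\mu)\asymp G\inf_{h>0}\Big\{\omega(h)+\sqrt{\tau/h}\Big\},$$
*with constants depending only on $\mu$. Furthermore:*

1. *We have $c\rho G\le\liminf_N\epsilon_N(\mu)\le\limsup_N\epsilon_N(\mu)\le50\rho G$, where $c$ depends only on $a,b$. Thus $\epsilon_N(\mu)\to0$ if and only if $\mu$ has a density.*
2. *We have $\epsilon_N(\mu)=O(N^{-1/3})$ if and only if $\mu$ has a density of bounded variation.*

Intermediate rates do occur. For $0<r<1$, a density proportional to $(t-a)^{r-1}$ on $[a,b]$ has $\omega(h)\asymp h^r$ near zero. Its exact rate is $N^{-r/(2r+1)}$.

**Theorem 6.2.** *With absolute constants, for all $N$ and all $0<w\le1/2$,*
$$\min\Big\{1,\ (Nw^4)^{-1/4},\ (\tau/w^4)^{1/3}\Big\}\lesssim\frac{\epsilon_N(\mu_w)}{G}\lesssim(\tau/w^4)^{1/3}.$$
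*In particular, whenever $Nw^4\ge(F^*/(G\delta))^4$,*
$$\epsilon_N(\mu_w)\asymp\Big(\frac{F^*G^2}{\delta Nw^4}\Big)^{1/3}.$$
*For any sequence of widths $w_N$, we have $\epsilon_N(\mu_{w_N})\to0$ if and only if $Nw_N^4\to\infty$.*

## 7 Conclusion

The success of randomly scaled SGDM does not depend on the exponential distribution. Momentum changes the update slowly enough for any scaling with a density to average out, and the regularity of that density determines the rate.

Our lower bounds concern the iterates of (2), with constant hyperparameters and i.i.d. bounded scalings. The hard objective and its dimension depend on the hyperparameters and on $N$. We leave open whether averaged outputs or correlated scalings can improve on $w^{-4}$. Since Theorem 3.3 allows any update rule, it also reduces the corresponding upper-bound question for adaptive optimizers to controlling their regret and switching costs.

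## A Proofs in Sections 2 and 3

### A.1 Proof of Lemma 2.1

Let $Z$ be a Lebesgue-null set carrying $\mu_{\rm s}$. Then $\mathbb P(s\in Z)=\rho$, whereas Fubini's theorem gives $\mathbb P(s+t\in Z)=0$ for almost every $t$. Hence $\omega(h)\ge\rho$.

The triangle inequality gives $1=\omega(b)\le\lceil b/h\rceil\omega(h)$, and $b\ge1$. This proves the second bound. Continuity of translation in $L^1$ gives the limit when $\rho=0$.

If $\omega(h)/h$ is bounded along a sequence tending to zero, the corresponding difference quotients of $\mu$ are bounded as measures. The distributional derivative of $\mu$ is then a finite measure, so $\mu$ has a density of bounded variation. Conversely, such a density satisfies $\omega(h)\le\frac h2\int|dp|$. ∎

### A.2 Proof of Lemma 3.1

Results of this type are classical in renewal theory (see Stone, 1966). We prove the form that we need.

Let $\iota$ be the unit mass at zero. For measures on $[0,\infty)$, the norm $\|\nu\|_*=\int(1+t)|\nu|(dt)$ is submultiplicative under convolution. Hats denote Laplace transforms. We use Wiener's lemma (Gelfand et al., 1964): if $f$ is a function with $\|f\|_*<\infty$ and $1+\hat f$ has no zero in $\operatorname{Re}z\ge0$, then $\iota+f$ has a convolution inverse of finite $*$-norm.

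Let $S_2(t)=\int_t^\infty S$. Both $S$ and $S_2$ have finite $*$-norm, because $\mathbb Es^3<\infty$. Their transforms satisfy $z\hat S=1-\hat\mu$ and $z\hat S_2=1-\hat S$.

The measure $\iota+S-\mu$ has transform $(1+z)\hat S$. This has no zero in the closed right half-plane: $\hat S(0)=1$, and $p\ne0$ forces $|\hat\mu(z)|<1$ for $z\ne0$.

Next, $\iota-\mu_{\rm s}$ is invertible by its Neumann series, since $\|\mu_{\rm s}^{*j}\|_*\le\rho^j+j\rho^{j-1}$. Apply Wiener's lemma to the second factor in
$$\iota+S-\mu=(\iota-\mu_{\rm s})*\big(\iota+(\iota-\mu_{\rm s})^{-1}*(S-p)\big).$$
It follows that
$$Q=(S_2-2S+\mu)*(\iota+S-\mu)^{-1}$$
is well defined and has finite $*$-norm. Its transform is $(\hat S_2-\hat S)/\hat S$, so $Q-\mu*Q=\mu-S$.

Put $S_p(t)=\int_t^\infty p$ and
$$q=p+p*Q-S_p. \tag{3}$$
Since $z\hat S_p=1-\rho-\hat p$, we obtain
$$(1-\hat\mu)\hat q=\hat p(1-\hat S)-\hat S(1-\rho-\hat p)=\hat p-(1-\rho)\hat S.\qquad∎$$

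### A.3 Proof of Lemma 3.2

For part 1, approximate $q$ in $L^1$ by a smooth compactly supported function.

For part 2, take $\tilde q=q$. Equation (3) gives $\int t|dq|\le\|dp\|_*(1+\|Q\|_*)+1$.

For part 3, let $\tilde p=p*\mathrm{Unif}[0,h]$ and $\tilde q=\tilde p+\tilde p*Q-S_p$. Translation preserves the Lebesgue decomposition, so
$$\|p-\tilde p\|_1\le2\omega(h),\qquad\|d\tilde p\|_*\le2(b+2)\omega(h)/h.$$
Thus $\|q-\tilde q\|_1\le2\omega(h)(1+\|Q\|_*)$ and $\int t|d\tilde q|\le\|d\tilde p\|_*(1+\|Q\|_*)+1$. Lemma 2.1 absorbs the terms $\rho$ and $1$.

For part 4, let $p_j=p^{*j}$. This density is log-concave with variance $jw^2/3$. A log-concave density is unimodal and bounded by the reciprocal of its standard deviation. Hence $\int|dp_j|\le4/(w\sqrt j)$. Put $K=\lceil64/w^2\rceil$, so that $\int|dp_K|\le1/2$.

Iterating the equation for $q$ shows that $q=\sum_{j\ge0}\mu^{*j}*(p-S)$. This is the difference of the intensities of two renewal processes, whose first points have densities $p$ and $S$. We couple them in the usual way (Lindvall, 1992).

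When their current points are within distance $2$, run both for $K$ steps with maximally coupled endpoints. The endpoints agree with probability at least $1/2$. If they disagree, advance the lagging process until it passes the other, and try again. After a success, use common increments.

The processes therefore coincide beyond a point $T$ with $\mathbb ET\lesssim K$ and $\mathbb ET^2\lesssim K^2$. Each has at most $2T+1$ points in $[0,T]$. Consequently,
$$\|q\|_1\lesssim K,\qquad\int t|q|\lesssim K^2.$$
Now differentiate $q=\sum_{j<K}\mu^{*j}*(p-S)+p_K*q$, using $dS=\iota-\mu$. This gives
$$dq=\sum_{j=1}^Kdp_j-\iota+p_K+dp_K*q.$$
Since $p_j$ is supported in $[0,2j]$,
$$\int t|dq|\le\sum_{j=1}^K\frac{8\sqrt j}{w}+K+K\|q\|_1+\frac12\int t|q|\lesssim w^{-4}.\qquad∎$$

### A.4 Proof of Theorem 3.3

We add a corrector to $F$, in the spirit of the Poisson-equation method of stochastic approximation (Benveniste et al., 1990). Define
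$$\Phi(\mathbf x,\Delta)=\int_0^\infty\langle\nabla F(\mathbf x+t\Delta),\Delta\rangle\,\tilde q(t)\,dt=-\int_{(0,\infty)}\big(F(\mathbf x+t\Delta)-F(\mathbf x)\big)\,d\tilde q(t).$$
The second equality follows from Fubini's theorem, since $\tilde q(t)=-d\tilde q((t,\infty))$ almost everywhere. It shows that $\Phi(\mathbf x,\cdot)$ is $GB/2$-Lipschitz. Also $\Phi(\mathbf x,0)=0$.

Fix $\mathbf x$ and $\Delta$, and let $\varphi(t)=\langle\nabla F(\mathbf x+t\Delta),\Delta\rangle$. Then $\mathbb E[F(\mathbf x+s\Delta)-F(\mathbf x)]=\int\varphi S$. By Lemma 3.1,
$$\mathbb E\varphi(s)-(1-\rho)\,\mathbb E[F(\mathbf x+s\Delta)-F(\mathbf x)]=\int\varphi\,d\mu_{\rm s}+\int\varphi\,(q-\mu*q).$$
Since $|\varphi|\le G\|\Delta\|$, the right side is within $AG\|\Delta\|$ of
$$\int\varphi\,(\tilde q-\mu*\tilde q)=\Phi(\mathbf x,\Delta)-\mathbb E\Phi(\mathbf x+s\Delta,\Delta).$$
Apply this conditionally at $(\mathbf x_{n-1},\Delta_n)$, use the unbiasedness of $\mathbf g_n$, and sum over $n$. The corrector terms rearrange to
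$$\sum_{n=1}^N\big[\Phi(\mathbf x_{n-1},\Delta_n)-\Phi(\mathbf x_{n-1},\Delta_{n-1})\big]-\Phi(\mathbf x_N,\Delta_N).$$
Because $\|\Delta_N\|\le\sum_n\|\Delta_n-\Delta_{n-1}\|$, this has absolute value at most $GB\sum_n\|\Delta_n-\Delta_{n-1}\|$. ∎

## B Proof of Theorem 4.1

**The momentum is small.** Let $M_N^2=\frac1N\sum_{n=1}^N\mathbb E\|\mathbf m_n\|^2$. From (2), $\mathbb E\|\mathbf m_n\|\le G$ and $\mathbb E\|\mathbf m_n-\mathbf m_{n-1}\|\le2\alpha G$. Theorem 3.3 with $\Delta_n=-\gamma\mathbf m_n$ gives
$$\frac1N\sum_{n=1}^N\mathbb E\langle\mathbf g_n,\mathbf m_n\rangle\le\frac{F^*}{\gamma N}+AGM_N+2B\alpha G^2.$$
Sum the identity
$$\|\mathbf m_{n+1}\|^2=\beta^2\|\mathbf m_n\|^2+2\alpha\beta\langle\mathbf g_n,\mathbf m_n\rangle+\alpha^2\|\mathbf g_n\|^2$$
over $0\le n\le N$, and divide by $N\alpha(1+\beta)$. This yields
$$M_N^2\le \frac{F^*}{\gamma N}+AGM_N+2(B+1)\alpha G^2.$$
Therefore
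$$M_N^2\le\frac{2F^*}{\gamma N}+A^2G^2+4(B+1)\alpha G^2\le M^2,\qquad\text{where }M=\epsilon/25.$$
For the analysis, continue the run to time $2N$. The same argument gives $M_{2N}\le M$.

**Goldstein stationarity.** Let $K=\lceil1/\alpha\rceil$, which is at most $N$. For $0\le j\le K$ we have $\mathbb E\|\mathbf m_{R+j}\|\le2M$. By (2),
$$\frac1K\sum_{j<K}\mathbf g_{R+j}=\frac{\mathbf m_{R+K}-\mathbf m_R}{\alpha K}+\frac1K\sum_{j<K}\mathbf m_{R+j}.$$
The gradient errors are martingale differences, so
$$\mathbb E\Big\|\frac1K\sum_{j<K}\nabla F(\mathbf x_{R+j})\Big\|\le6M+G\sqrt\alpha\le\frac\epsilon4.$$
Also,
$$\mathbb E\max_{j<K}\|\mathbf x_{R+j}-\mathbf x_R\|\le\frac{2\gamma M}{\alpha}=\frac{2\delta}{25}.$$
By Markov's inequality, these $K$ iterates certify the stationarity of $\mathbf x_R$ with probability at least $1-1/4-2/25>1/2$.

**Averaged iterates.** If $n+1\ge1/\alpha$, the weights defining $\bar{\mathbf x}_n$ equal $\alpha\beta^{n-t}$ times a common factor of at most $2$. Use them as the law of $\mathbf y$, and bound its variance by its second moment about $\mathbf x_n$:
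$$\|\nabla F(\bar{\mathbf x}_n)\|_\lambda\le2\|\mathbf m_{n+1}\|+2\Big\|\sum_{t\le n}\alpha\beta^{n-t}(\mathbf g_t-\nabla F(\mathbf x_t))\Big\|+2\lambda\sum_{j\le n}\alpha\beta^j\|\mathbf x_n-\mathbf x_{n-j}\|^2.$$
For earlier $n$, use the bound $G$.

By Cauchy–Schwarz, $\frac1N\sum_{j\le n<N}\mathbb E\|\mathbf x_n-\mathbf x_{n-j}\|^2\le j^2\gamma^2M^2\mathbb Es^2$ for each fixed $j$. Since $\sum_j\alpha\beta^jj^2\le2/\alpha^2$,
$$\mathbb E\|\nabla F(\bar{\mathbf x}_R)\|_\lambda\le\frac{G}{\alpha N}+2M+2G\sqrt\alpha+\frac{4M^2}{\epsilon}\le\epsilon.\qquad∎$$

## C Proof of Theorem 5.1

All runs start at the origin. With $\eta=\alpha\gamma$, equation (2) reads
$$\Delta_{n+1}=\beta\Delta_n-\eta\mathbf g_n,\qquad \mathbf x_n=\mathbf x_{n-1}+s_n\Delta_n.$$
We call $\Delta_n$ the *velocity* and $-\mathbf g_n$ the *force*.

Let $k$ be the least positive integer with
$$b\eta\epsilon\,k\min\{k,1/\alpha\}>\delta,$$
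and put $\bar k=\min\{k,1/\alpha\}$. A coordinate that starts at rest and receives forces of size at most $f$ moves at most $b\eta fj\min\{j,1/\alpha\}$ in $j$ steps. Hence
$$\text{in its first }k-1\text{ steps, such a coordinate moves at most }f\delta/\epsilon. \tag{4}$$
We also set
$$L=G/42,\qquad P=640(b/a)\epsilon,\qquad V=\eta P\bar k,\qquad\Gamma=a\eta L^2.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\chi'|\le2$. Throughout this appendix, $\epsilon/G$ is sufficiently small in terms of $a,b$.

### C.1 Slow Response

**Lemma C.1.** *For an absolute constant $c>0$, there is a smooth problem on which no iterate with $n<cT_\epsilon k$ is $(\delta,\epsilon)$-Goldstein stationary.*

*Proof.* Let $\mathrm{prog}_t(\mathbf x)$ be the last index $i$ with $|x_i|>t$, or zero if there is none. The smooth function $F_T$ on $\mathbb R^T$ of Carmon et al. (2020) has the following properties (Arjevani et al., 2019, Lemma 2):

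- $F_T(0)-\inf F_T\le12T$.
- $\nabla F_T$ is $152$-Lipschitz, and $\|\nabla F_T\|_\infty\le23$.
- $\mathrm{prog}_0(\nabla F_T(\mathbf x))\le\mathrm{prog}_{1/2}(\mathbf x)+1$.
- $\|\nabla F_T(\mathbf x)\|>1$ whenever $\mathrm{prog}_1(\mathbf x)<T$.

Take $F(\mathbf x)=608\epsilon\delta\,F_T(\mathbf x/(304\delta))$, where the integer $T$ is a small constant multiple of $T_\epsilon$. The gap is then at most $F^*$, and the Lipschitz constant is at most $46\epsilon\sqrt T\le G$.

When $\mathrm{prog}_{1/2}(\mathbf x_n/(304\delta))$ is first at least $j$, all coordinates beyond $j$ are at rest at zero. By (4), they move at most $46\delta<152\delta$ in the next $k-1$ steps. So the progress stays below $T$ for $n<Tk$, and $\|\nabla F(\mathbf x_n)\|>2\epsilon$. Every gradient within distance $\delta$ of $\mathbf x_n$ is within $\epsilon$ of $\nabla F(\mathbf x_n)$, which rules out stationarity. ∎

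### C.2 Sustained Motion Prevents Stationarity

Introduce a scalar coordinate $x$, with velocity $v_n$, and coordinates $z_0,\dots,z_J$. Define
$$H(x,\mathbf z)=8\epsilon\delta\sum_{j=0}^J\chi\Big(\frac{x}{4\delta}-j\Big)\sin\frac{z_j}{4\delta}.$$
At most four summands are active at any point. Thus $|H|\le32\epsilon\delta$, $\|\nabla H\|\le20\epsilon$ and $|\partial_xH|\le P/4$. Choose $J$ with $4\delta J\ge b\eta GN^2$, which bounds every value of $x$ reached by time $N$.

Call step $i$ *fast* if $v_i\ge\frac{\eta P}{8}\min\{i,\bar k\}$.

**Lemma C.2.** *Let $F=H+U$ be $G$-Lipschitz, where $U$ does not depend on $\mathbf z$, and let $n<N$. Suppose $v_1,\dots,v_n\ge0$. If $n<k$, or if at least half of the last $\lceil k/2\rceil$ steps up to time $n$ are fast, then $\mathbf x_n$ is not $(\delta,\epsilon)$-Goldstein stationary.*

*Proof.* Let $j$ be a nearest integer to $x_n/(4\delta)$. If $n\ge k$, each of the last $\lceil k/2\rceil$ steps has index at least $k/2$. Therefore
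$$x_n-x_{n-k}\ge a\cdot\frac k4\cdot\frac{\eta P\bar k}{16}>10\delta.$$
It follows that $z_j$ received no force through time $n-k$.

In either case, $z_j$ has moved for at most $k-1$ steps, so (4) gives $|z_j|\le2\delta$ at time $n$. Throughout the $\delta$-ball around $\mathbf x_n$, we then have $\partial_{z_j}F\ge2\epsilon\cos(3/4)>\epsilon$. ∎

### C.3 An Objective That Remembers the Scalings

Let $F_0(\mathbf z,\mathbf u)$ be smooth. Let $\psi^{(1)},\psi^{(2)},\dots$ be smooth $L$-Lipschitz functions of $\mathbf u$ with values in $[0,\Gamma]$. A *strategy* selects $\psi_n=\psi^{(j_n)}$, where $j_n$ is a Borel function of $s_1,\dots,s_{n-1}$. Its *controlled run* is SGDM in which the gradient at step $n$ is that of $F_0+\psi_n$.

The next lemma implements any strategy by one fixed objective.

**Lemma C.3.** *For every strategy, every $N$ and every $\zeta>0$, there is a smooth $21L$-Lipschitz function $W(\mathbf u,\mathbf Y)\ge-\zeta$ with $W(0,0)=\psi_0(0)$ and the following property. With probability at least $0.99$, the $(\mathbf z,\mathbf u)$-coordinates of SGDM on $F_0+W$ agree with the controlled run through time $N$.*

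*Proof.* By inner regularity, there are a finite $D$ and compact sets
$$K_{n,j}\subset\{(s_1,\dots,s_n):j_{n+1}=j\},\qquad n<N,\ j\le D,$$
such that, with probability at least $0.99$, every prefix $(s_1,\dots,s_n)$ with $n<N$ belongs to some $K_{n,j}$. Call this event $\Omega$.

The linear map
$$\mathcal L_n(s_1,\dots,s_n)=\Big(\eta L\sum_{t=i+1}^n\beta^{t-i-1}s_t\Big)_{i=0}^{n-1}$$
is triangular and invertible. For fixed $n$, the sets $\mathcal L_nK_{n,j}$ are therefore disjoint and compact. Choose a smooth compactly supported map $\kappa_n$ from $\mathbb R^n$ to the unit ball of $\mathbb R^D$ that equals $\mathbf e_j$ on $\mathcal L_nK_{n,j}$. In particular, $\kappa_0=\mathbf e_{j_1}$.

Let $\mathbf Y=(Y_0,\dots,Y_{N-1})$ with $Y_i\in\mathbb R^D$, and let $r=a\eta L/3$. For small $\theta>0$, define
$$c_i=\chi(\|Y_i\|/r)^2,\qquad\pi_n=c_n\prod_{i<n}(1-c_i),\qquad W=\sum_{n<N}\pi_nW_n,$$
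$$W_n=\sum_{j\le D}\frac{Y_{n-1,j}^2}{\|Y_{n-1}\|^2}\,\psi^{(j)}(\mathbf u)-L\theta\,\Big\langle\kappa_n(\|Y_0\|,\dots,\|Y_{n-1}\|),\ \sin(Y_n/\theta)\Big\rangle.$$
The sine acts coordinatewise. For $n=0$, replace the first sum by $\psi_0(\mathbf u)$.

*Regularity.* On the support of $\pi_n$, we have $\|Y_i\|\ge r$ for all $i<n$. Hence $W$ is smooth. Also $\sum_n\pi_n\le1$ and $-O(\theta)\le W_n\le\Gamma+O(\theta)$, where the implied constants do not depend on $\theta$.

The first sum in $W_n$ has $\mathbf u$-gradient of norm at most $L$, and $Y_{n-1}$-gradient of norm at most $2\Gamma/r=6L$. The second term has gradient of norm at most $L+O(\theta)$. Thus $\|\sum_n\pi_n\nabla W_n\|\le8L+O(\theta)$.

For the weights, note that
$$\|\nabla c_i\|^2\le\frac{16c_i}{r^2},\qquad\Big|\frac{\partial W}{\partial c_i}\Big|\le(\Gamma+O(\theta))\prod_{l<i}(1-c_l).$$
The vectors $\nabla c_i$ lie in different blocks and are orthogonal. Since $\sum_i\pi_i\le1$, this gives
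$$\Big\|\sum_nW_n\nabla\pi_n\Big\|\le\frac{4(\Gamma+O(\theta))}{r}=12L+O(\theta).$$
For small $\theta$, the function $W$ is therefore $21L$-Lipschitz and at least $-\zeta$. Clearly $W(0,0)=\psi_0(0)$.

*The trajectory.* On $\Omega$, we claim that the following hold at time $n$:

- The $(\mathbf z,\mathbf u)$-coordinates agree with the controlled run.
- The blocks $Y_i$ with $i\ge n$ are at rest at zero.
- Each block $Y_i$ with $i<n$ has received exactly one force, namely $L\mathbf e_{j_{i+1}}$ at time $i$.

The claim is trivial at time zero. Assume it at time $n$. Then $(\|Y_i\|)_{i<n}=\mathcal L_n(s_1,\dots,s_n)$, and each of these norms is at least $3r$. So $W=W_n$ near the iterate.

Since $Y_{n-1}$ lies on the axis $j_n$, the first sum in $W_n$ has $\mathbf u$-gradient $\nabla\psi_n$ and zero $\mathbf Y$-gradient. Since $Y_n=0$, the gradient of the second term is $-L\mathbf e_{j_{n+1}}$ in block $n$ and zero elsewhere. This proves the claim at time $n+1$. ∎

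In both applications below, $F_0$ is $21L$-Lipschitz with gap $O(\epsilon\delta)$, while $\zeta$ and $\psi_0(0)$ are arbitrarily small. Thus $F_0+W$ is $G$-Lipschitz with gap at most $F^*$.

### C.4 Exploiting an Irregular Law

**Proposition C.4.** *Let $c=c(a,b)$ be sufficiently small. If $\epsilon\le cG\omega(h)$ and $\bar k\le cG/(\epsilon h)$, the conclusion of Theorem 5.1 holds for every $N$.*

*Proof.* Take $F_0=H$ and $\mathbf u=x$. Put
$$\ell=\frac{L\sqrt{a/b}}{100},\qquad V_0=\frac{\Gamma}{4bP}=\frac{2500\eta\ell^2}{P}.$$
The hypotheses ensure $P\le\ell\omega(h)/4$ and $\ell Vh\le\Gamma$. In particular, $V_0\ge8\eta\ell$.

Choose $t\le h$ and a smooth $f:\mathbb R\to[0,1]$ with $\mathbb E[f(s)-f(s-t)]\ge\omega(h)/2$. Then $\varphi(y)=\int_{y-t}^yf$ satisfies
$$0\le\varphi\le h,\qquad|\varphi'|\le1,\qquad\mathbb E\varphi'(s)\ge\omega(h)/2.$$

*The strategy.* Both $x_{n-1}$ and $v_n$ are known before $s_n$ is drawn. Write $f_n=-\psi_n'(x_n)$.

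- If $0\le v_n\le V_0$, choose a smooth $P$-Lipschitz ramp with slope $-P$ on a rational interval of length at most $2bV_0$ that contains $[x_{n-1},x_{n-1}+bV_0]$. It fits in $[0,\Gamma]$ and gives $f_n=P$. At $n=0$, use $P\theta(1-\sin(x/\theta))$ with tiny $\theta$ instead.
- If $V_0<v_n\le V$, choose $\psi_n(x)=\ell\hat v\,[h-\varphi((x-\hat x)/\hat v)]$. Here $\hat x$ and $0<\hat v\le V$ are rationals so close to $x_{n-1}$ and $v_n$ that $\mathbb E[f_n\mid s_1,\dots,s_{n-1}]\ge\ell\omega(h)/4\ge P$.
- Otherwise, choose $\psi_n=0$.

This uses a countable family, and taking the first suitable member makes the choice Borel. In the controlled run,
$$v_{n+1}=\beta v_n+\eta(f_n+d_n),\qquad|f_n|\le\ell,\quad|d_n|\le P/4.$$
We compare $v_n$ with the sequence given by $u_0=0$ and $u_{n+1}=\beta u_n+\eta P/2$. This sequence is nondecreasing, and $u_n\ge\frac{\eta P}4\min\{n,1/\alpha\}$. For every level $y\ge0$, it satisfies
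$$\min\{u_{n+1},y\}\le\beta\min\{u_n,y\}+\eta P/2. \tag{5}$$

*A deterministic bound.* We claim that
$$v_n\ge\min\{u_n,V_0/4\}. \tag{6}$$
When $v_n\le V_0$, the induction step follows from $f_n=P$ and (5). If $\beta<1/2$, the velocity never exceeds $V_0$. In the remaining case, $\beta\ge1/2$ and $v_n>V_0$, so $v_{n+1}\ge V_0/2-2\eta\ell\ge V_0/4$. This proves (6). In particular, all velocities are nonnegative.

*A drift bound.* We use an exponential drift argument in the style of Hajek (1982). Let
$$\bar u_n=\min\{u_n,V\},\qquad Z_n=\frac{P}{32\eta\ell^2}(\bar u_n-v_n)_+,\qquad\sigma=\frac{P}{16\ell}.$$
By (5), $Z_{n+1}\le(Z_n+\xi_n)_+$, where $\xi_n=\frac{P}{32\ell^2}(3P/4-f_n)$. We have $|\xi_n|\le\sigma$. If $Z_n>0$, then $v_n<V$, so the conditional mean of $\xi_n$ is at most $-2\sigma^2$.

Let $\Lambda(y)=e^y-1-y$ for $y\ge0$, and $\Lambda(y)=0$ for $y<0$. For $y\ge0$ and $|\xi|\le\sigma$, Taylor's theorem gives
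$$\Lambda(y+\xi)\le\Lambda(y)+\Lambda'(y)\xi+\sigma^2(\Lambda'(y)+1).$$
Since $\Lambda'(0)=0$ and $\Lambda'\ge\Lambda$, we obtain
$$\mathbb E\Lambda(Z_{n+1})\le(1-\sigma^2)\,\mathbb E\Lambda(Z_n)+\sigma^2.$$
Hence $\mathbb E\Lambda(Z_n)\le1$, and so $\mathbb EZ_n^2\le2$. It follows that
$$\mathbb P(\bar u_n-v_n\ge V_0/4)\le\mathbb P(Z_n\ge19)<0.01.$$
Outside this event, (6) implies $v_n\ge\bar u_n/2$, so step $n$ is fast.

By Markov's inequality, for each $n$ the controlled run meets the conditions of Lemma C.2 with probability at least $0.98$. Lemma C.3 transfers this to a fixed objective, at the cost of a further $0.01$. ∎

### C.5 Exploiting a Narrow Law

**Proposition C.5.** *There are absolute constants $C_0,c_0>0$ such that the conclusion of Theorem 5.1 holds for $\mu_w$ whenever*
$$\epsilon\le c_0G,\qquad C_0\frac{G^2}{\epsilon^2}\le\bar k\le c_0\frac{G^2}{w^4\epsilon^2},\qquad N\le\bar k^4.$$

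*Proof.* Here $[a,b]=[1/2,3/2]$. Set
$$P'=C_1P,\qquad r=\frac{400P'V}{L},\qquad K=C_2\sqrt{\frac{r}{\eta L}}.$$
We choose $C_1$ and $C_2$ large, then $C_0$ large, and finally $c_0$ small. Since $K^2\asymp\bar k\epsilon^2/G^2$, the last two choices make $K$ as large as we need, and make $K^2/\bar k$ and $Kw^2$ as small as we need.

We have $\alpha V\le\eta P$. The minimality of $k$ gives $\eta\epsilon\bar k^2\lesssim\delta$, and hence
$$PV\bar k\lesssim\epsilon\delta. \tag{7}$$
The function $F_0$ will be the sum of $H$, an initial ramp, and one function for each of $N$ cells.

*The ramp.* Let $X=60V\bar k$. Add a smooth function of $x$ whose force lies in $[0,9P]$, equals $9P$ on $[0,X]$, and vanishes outside $(-V,X+V)$. By (7), its total drop is $O(\epsilon\delta)$.

As long as the preceding iterates lie in $[0,X]$,
$$4\eta P\min\{i,\bar k\}\le v_i\le10\eta Pi.$$
So the run stays in $[0,X]$ for at least $\lceil\bar k\rceil$ steps, and all steps on the ramp are fast. It passes $X+V$ within $34\bar k$ steps. Its velocities at that time and the next lie in $[2V,350V]$.

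*The cells.* Starting from $X+V$, lay out $N$ consecutive intervals of length $KV$. In each cell, let $\xi\in[0,1]$ be the rescaled position.

Each cell has its own block of coordinates $\mathbf y=(y_j)$. The labels $j=(\hat x_j,\hat v_j,\sigma_j)$ range over a sufficiently fine finite net of
$$(\text{the cell})\times[V/2,400V]\times\{-1,1\}.$$
Fix smooth bumps $\phi_1,\phi_2$ with values in $[0,1]$. They are supported in $(0,1)$ and $(0.3,1)$, and equal $1$ on $[0.1,0.2]$ and $[0.4,0.9]$, respectively. Let $\Theta$ be smooth and zero near $0$, with $0\le\Theta'\le1$, $\Theta'=1$ on $[\eta L/2,3r]$, and $\Theta\le4r$.

The function of the cell is
$$-L\phi_1(\xi)\Theta(\|\mathbf y\|)-\phi_2(\xi)\Big(1-\chi\Big(\frac{\|\mathbf y\|}{r}\Big)\Big)\sum_j\frac{y_j^2}{\|\mathbf y\|^2}\,\frac{\sigma_jP'\hat v_j}{2\pi}\sin\frac{2\pi(x-\hat x_j)}{\hat v_j}. \tag{8}$$
Each sinusoid has amplitude at most $Lr/(2\pi)$. Thus (8) has $\mathbf y$-gradient of norm at most $2L$, and $x$-derivative $O(P')$. Its absolute value is at most $5Lr\lesssim\epsilon\delta$. Different cells have disjoint supports in $x$. So $F_0$ has the Lipschitz constant and gap required after Lemma C.3.

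*The strategy.* Let $\mathbf u$ consist of $x$ and all the cell blocks. Let $n_0$ be the first time the run is in a given cell, and call $v_{n_0+1}$ the *entry velocity*. Put $\sigma=1$ if it is at most $V$, and $\sigma=-1$ otherwise.

Choose a label $j$ with sign $\sigma$ that is nearest to $(x_{n_0},v_{n_0+1})$. At time $n_0+1$, play $L\theta(1-\sin(y_j/\theta))$ with tiny $\theta$. This applies the force $L\mathbf e_j$ to the cell's block, which was at rest at zero. At all other times, play zero.

*Crossing one cell.* Suppose the entry velocity lies in $[2V/3,399V]$. While $v_n\le400V$, it changes by $O(\eta P')$ per step. Since $\eta P'K/V=C_1K/\bar k$ is small, the velocity stays in $[V/2,400V]$ throughout the cell. Every subinterval of relative length $0.1$ then contains $\asymp K$ iterates, with constants independent of $C_1$ and $C_2$.

One step after the force $L\mathbf e_j$, we have $y_j\ge\eta L/2$. While $\xi\le0.3$, only the first term of (8) acts on $\mathbf y$, and it pushes outward along the same axis. For $\xi\in[0.1,0.2]$, this push has size $L$ until $y_j\ge3r$.

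Since $K\le\bar k\le1/\alpha$, a push of size $L$ lasting $\asymp K$ steps produces a displacement $\gtrsim\eta LK^2=C_2^2r$. For large $C_2$, we therefore have $y_j\ge3r$ before $\xi$ reaches $0.3$. From then on, the second term of (8) has zero $\mathbf y$-gradient, and $\mathbf y$ remains on its axis beyond $3r$.

The derivatives of $\phi_1$ and $\phi_2$ contribute an $x$-force of $O(P'/K)$, which is at most $P$ for large $K$. The force from $H$ is at most $P/4$, and $\alpha v_n\le400\eta P$. Hence, throughout the cell,
$$v_{n+1}-v_n=\eta\Big[\sigma P'\phi_2(\xi_n)\cos\frac{2\pi(x_n-\hat x_j)}{\hat v_j}+e_n\Big],\qquad|e_n|\le402P. \tag{9}$$
The velocity changes by $O(\eta P'K)$ during the crossing. For a fine enough net, this gives
$$\left|\frac{x_{n_0+i}-\hat x_j}{\hat v_j}-i-\sum_{l=1}^i(s_{n_0+l}-1)\right|\le O\Big(\frac{C_1K^2}{\bar k}\Big)\le\frac1{12}.$$
By Kolmogorov's inequality, all these partial sums have absolute value at most $1/12$, except with conditional probability $O(Kw^2)$. When this holds, every cosine in (9) is at least $1/2$.

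Let $I$ be $\sigma$ times the change from this entry velocity to the next. Summing (9) gives $|I|\lesssim\eta P'K$ and
$$\mathbb E[I\mid\text{history at }n_0]\ge\eta K\big(c'P'-C'P-C'Kw^2P'\big)\ge\eta KP.$$
Here $c'$ and $C'$ are absolute and independent of $C_1$. The last inequality holds for large $C_1$ and small $Kw^2$.

*Crossing all cells.* Stop the process when an entry velocity first leaves $[2V/3,399V]$. If this happens, there is a run of consecutive cells with the same $\sigma$ over which the sum of the increments $I$ is at most $-V/4$.

For a fixed starting cell and a fixed length $t$, Azuma's inequality bounds the probability of this event by
$$\exp\left(-c''\frac{(V/4+t\eta KP)^2}{t(\eta KP)^2}\right)\le\exp(-c''\bar k/K).$$
There are at most $N^2\le\bar k^8$ choices, and $\bar k/K\ge\sqrt{\bar k}$. For large $C_0$, the total probability is below $0.01$.

Outside this event, every step through time $N$ is fast. Lemmas C.2 and C.3 complete the proof. ∎

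### C.6 Completing the Proof

For part (a), apply Proposition C.4 if $\bar k$ meets its hypothesis. Otherwise $k\ge\bar k\gtrsim G/(\epsilon h)$, and Lemma C.1 applies.

For part (b), note that $\omega(h)=\min\{1,h/(2w)\}$. Taking $h$ to be a suitable constant multiple of $w\epsilon/G$ in Proposition C.4 covers all $\bar k\le c_1G^2/(w\epsilon^2)$, for an absolute $c_1>0$.

Suppose that $\bar k$ is larger than this. If $w>c_1/C_0$, or if $\bar k>c_0G^2/(w^4\epsilon^2)$, then $k\gtrsim G^2/(w^4\epsilon^2)$ and Lemma C.1 applies. In the remaining case, $\bar k$ lies in the range of Proposition C.5. That proposition applies, because $N\le cG^4/(w^4\epsilon^4)\le\bar k^4$ for small $c$. ∎

## D Proofs in Section 6

### D.1 Proof of Theorem 6.1

Let $e_N=\inf_{h>0}\{\omega(h)+\sqrt{\tau/h}\}$. By Lemma 2.1, $e_N>0$ and $\rho\le e_N\le1$. We always have $\epsilon_N(\mu)\le G$.

*Upper bound.* Fix $h\le1$ and set $\epsilon=CG(\omega(h)+\sqrt{\tau/h})$, with $C$ large in terms of $\mu$. We may assume $\epsilon\le G$.

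Lemmas 2.1 and 3.2 provide an admissible pair with $A\lesssim\omega(h)$ and $B+1\lesssim\omega(h)/h$. Then $\epsilon\ge50AG$. Also $(\epsilon/G)^3\ge C^3\omega(h)\tau/h$, which gives the condition on $N$ in Theorem 4.1. Hence $\epsilon_N(\mu)\le\epsilon$. For $h>1$ the same bound is immediate, since $\omega(h)\ge1/(2b)$.

*Lower bound.* If $\rho>0$, take $\epsilon=c\rho G$ and $h$ sufficiently small in Theorem 5.1(a). This gives $\epsilon_N(\mu)\ge c\rho G\ge c\rho Ge_N$ for every $N$.

If $\rho=0$, then $e_N\to0$. Take $h=4\tau/e_N^2$. The definition of $e_N$ forces $\omega(h)\ge e_N/2$. Put $\epsilon=c'Ge_N$. For large $N$, we have $T_\epsilon=F^*/(\delta\epsilon)$, and so
$$T_\epsilon\frac{G}{\epsilon h}=\frac{N}{4c'^2}.$$
Theorem 5.1(a) applies for small $c'$, and gives $\epsilon_N(\mu)\ge c'Ge_N$.

*Part 1.* The lower bound was just proved. The upper bound follows from part 1 of Lemma 3.2 and Theorem 4.1 when $\rho<1/50$. Otherwise it follows from $\epsilon_N(\mu)\le G$.

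*Part 2.* If $\omega(h)=O(h)$, take $h=\tau^{1/3}$. Conversely, suppose $e_N\le C\tau^{1/3}$. Then some $h\ge\tau^{1/3}/(4C^2)$ has $\omega(h)\le2C\tau^{1/3}$. By monotonicity, the sequence $h_N=\tau^{1/3}/(4C^2)\to0$ satisfies $\omega(h_N)\le8C^3h_N$. Lemma 2.1 now gives a density of bounded variation. ∎

### D.2 Proof of Theorem 6.2

The upper bound follows from Theorem 4.1 and part 4 of Lemma 3.2.

The hypotheses of Theorem 5.1(b) are equivalent to
$$\epsilon/G\le c,\qquad(\epsilon/G)^3\le c\tau/w^4,\qquad(\epsilon/G)^4\le c/(Nw^4).$$
This gives the lower bound. When $Nw^4\ge(F^*/(G\delta))^4$, the minimum in the theorem equals $(\tau/w^4)^{1/3}$. Finally, each of the two bounds tends to zero exactly when $Nw^4\to\infty$. ∎
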